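\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,enumerate,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\calS}{\mathcal S}
\newcommand{\calA}{\mathcal A}
\newcommand{\calM}{\mathcal M}
\newcommand{\tP}{\widetilde P}
\newcommand{\spn}[1]{\lVert #1\rVert_{\rm sp}}
\newcommand{\restate}[1]{\noindent\textbf{Restatement of #1.}}

\title{From Stationary Mixing to Contraction under Arbitrary Switching\\ in Deflated Q-Value Iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}

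\begin{document}
\maketitle

\begin{abstract}
This paper determines how much contraction under arbitrary policy switching can be obtained from the assumption that every stationary policy of a Markov decision process (MDP) mixes in $\tau$ steps. Such contraction is measured by the projected joint spectral radius (JSR) $\bar\rho$, which certifies the rate of deflated Q-value iteration (Q-VI). For deflated Q-VI itself, mixing guarantees nothing: deciding whether $\bar\rho$ is below the discount factor $\gamma$ is PSPACE-complete even when $\tau$ is bounded by an absolute constant. Damping yields a discount-free gap below one, but its worst-case size is $e^{-\Theta(\tau)}$. Our main result is that coupling the iterate to one slowly averaged copy of itself brings the projected JSR down to $1-\Omega(\tau^{-2})$, for every discount factor and any numbers of states and actions. The resulting map is a one-step contraction in a seminorm within a factor two of the span. The order $\tau^{-2}$ is optimal. On a single MDP with mixing time $O(\tau)$, every scheme that combines past Bellman backups with prescribed real coefficients, including momentum and anchoring, has switching rate at least $\gamma(1-O(\tau^{-2}))$.
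\end{abstract}

\section{Introduction}

Q-value iteration (Q-VI) solves a discounted Markov decision process (MDP) at the geometric rate $\gamma$, the discount factor~\cite{puterman}. The all-ones component of its error can be removed by a rank-one correction~\cite{bertsekas,kolarijani}. Lee~\cite{lee-deflated} modeled the resulting \emph{deflated Q-VI} as a switching system whose modes are policies, and bounded its rate by a projected joint spectral radius (JSR) $\bar\rho\le\gamma$.

This bound improves on $\gamma$ only if $\bar\rho<\gamma$, which requires all \emph{time-varying} sequences of policies to forget their initial state. Conditions of this kind are classical under the name of multistage span contraction~\cite{fst,puterman}, and they are often assumed in online and average-reward learning~\cite{evendar,zhang}. The usual ergodicity assumption is weaker: each \emph{stationary} policy mixes within $\tau$ steps. We ask how large a JSR gap this weaker assumption can provide, either for deflated Q-VI or for any linear modification of it.

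The optimal gap is attained by the update
\begin{equation}\label{eq:avg}
Q_{k+1}=(1-\lambda)T_d(Q_k)+\lambda W_k,
\qquad
W_{k+1}=(1-\lambda)W_k+\lambda Q_k,
\end{equation}
where $T_d$ is the deflated Bellman map and $\lambda$ is of order $1/\tau$. We call it \emph{averaged deflated Q-VI}. It uses one backup per step and one additional table. Our results are as follows; see also Table~\ref{tab:summary}.
\begin{enumerate}[(1)]
\item The projected JSR of~\eqref{eq:avg} is at most $1-\Omega(\tau^{-2})$, with an absolute constant (Theorem~\ref{thm:main}). The mixing time can be replaced by a smaller condition number, which also covers periodic chains. The update is a strict contraction in a seminorm within a factor two of the span, whatever the rewards are.
\item No scheme that combines past backups with prescribed real coefficients has a switching rate below $\gamma(1-O(\tau^{-2}))$ in the worst case, even if the coefficients are tuned to the MDP (Theorem~\ref{thm:lower}). For damping, the classical remedy, the discount-free gap is exponentially small for every step size.
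\item For unmodified deflated Q-VI, deciding $\bar\rho<\gamma$ is PSPACE-complete, even when the mixing time and the number of actions are bounded by absolute constants (Theorem~\ref{thm:pspace}).
\end{enumerate}

\begin{table}[t]
\centering
\begin{tabular}{lc}
\toprule
Scheme & Guaranteed gap\\
\midrule
Deflated Q-VI & $0$\\
Damped deflated Q-VI, best step size & $e^{-\Theta(\tau)}$\\
Averaged deflated Q-VI & $\Theta(\tau^{-2})$\\
Best linear scheme & $\Theta(\tau^{-2})$\\
\bottomrule
\end{tabular}
\caption{One minus the switching rate, in the worst case over all $\gamma\in(0,1)$ and all MDPs with mixing time at most $\tau$, for large $\tau$.}
\label{tab:summary}
\end{table}

\section{Related Work}

The projected JSR was introduced in~\cite{lee-beyond}. That paper characterizes $\bar\rho<\gamma$ by a scrambling condition on products and notes that ergodicity of each policy is necessary but not sufficient. The framework was then applied to deflation~\cite{lee-deflated} and to heavy-ball momentum~\cite{lee-heavy}; see also~\cite{goyal}. Theorem~\ref{thm:lower} applies to all of these iterations.

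Damping is the aperiodicity transformation of Schweitzer~\cite{schweitzer}. The closest predecessor of Theorem~\ref{thm:main} is the work of Chen, Chen, Si and Wang~\cite{chen}. Under a reachability assumption, they show that the damped Bellman operator contracts an instance-dependent seminorm, with a modulus exponentially close to one in a hitting time. Our modulus is polynomial in a parameter that is at most the hitting time, and our assumption does not involve a distinguished state. The form of~\eqref{eq:avg} borrows from averaged target networks~\cite{lillicrap,lee-he} and anchoring~\cite{halpern}. The new point is its behavior under switching.

A separate literature studies convergence to the fixed point of one fixed Bellman operator, through properties of the optimal policy~\cite{mustafin}, residual bounds for relaxed and anchored iterations~\cite{lee-ryu}, or Bellman condition numbers~\cite{zurek}. Those arguments can give faster rates for a fixed reward, and we do not claim to improve on them there. They do not bound products of arbitrary modes, which is what the JSR measures and what governs the iteration when rewards change over time (Proposition~\ref{prop:exact}).

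Time-varying random walks are known to be exponentially slower than static ones in some cases~\cite{avin}. Lemma~\ref{lem:core} is in the spirit of the relation between mixing and hitting large sets~\cite{peres}. For an explicitly listed set of stochastic matrices, Blondel and Olshevsky~\cite{blondel} characterize ergodicity of all products by avoiding sets and prove NP-hardness, and a polynomial-space test appears in~\cite{monitor}. In an MDP each state switches independently, so that hardness result does not apply directly. Our reduction adds time delays and a mixing component to Tsitsiklis's reduction for the unichain condition~\cite{tsitsiklis}.

\section{Preliminaries}

\subsection{Notation}
The all-ones vector is $\one$, and inequalities between vectors are entrywise. The span seminorm is $\spn{x}:=\max_ix_i-\min_ix_i$. For a pair of vectors we put $\spn{(u,v)}:=\max\{\spn u,\spn v\}$. The Dobrushin coefficient $\delta(B)$ of a stochastic matrix $B$ is the largest total variation distance between two of its rows. It equals $\sup_x\spn{Bx}/\spn x$, so it is submultiplicative.

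\subsection{Finite discounted Markov decision process}
The state and action sets $\calS,\calA$ are finite, $\gamma\in(0,1)$, and $R\in\R^{|\calS||\calA|}$ is the reward vector. The matrix $P\in\R^{|\calS||\calA|\times|\calS|}$ has rows $P(\cdot\mid s,a)$. For a stochastic stationary policy $\mu$, let
\[
(\Pi^\mu Q)(s):=\sum_a\mu(a\mid s)Q(s,a),\qquad
P_\mu:=\Pi^\mu P,\qquad A_\mu:=\gamma P\Pi^\mu .
\]
We write $\Theta$ for the deterministic stationary policies.

\begin{definition}[Mixing time and condition number]
The mixing time $\tau$ is the least $t\ge1$ such that $\delta(P_\pi^t)\le1/2$ for all $\pi\in\Theta$, or $\infty$ if there is none. The condition number is the least $\kappa\ge1$ such that
\[
\spn v\le\kappa\,\spn{v-\gamma P_\pi v}
\qquad\text{for all }v\in\R^{|\calS|},\ \pi\in\Theta .
\]
\end{definition}

Both quantities involve only deterministic stationary policies. The second bounds the span of a value function per unit span of reward. It is a discounted analogue of the uniform deviation parameter in~\cite{zurek}, and it satisfies the following standard estimates.

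\begin{lemma}[Bounds on the condition number]\label{lem:kappa}
One has $\kappa\le\min\{2\tau,1/(1-\gamma)\}$. If some state is reached in expected time at most $t_{\rm hit}\ge1$ from every state under every $\pi\in\Theta$, then $\kappa\le t_{\rm hit}$.
\end{lemma}

\subsection{Deflated Q-value iteration}
The Bellman operator is $F(Q)(s,a):=R(s,a)+\gamma\sum_{s'}P(s'\mid s,a)\max_{a'}Q(s',a')$, and $Q^\star$ is its fixed point. For a probability vector $d$ on $\calS\times\calA$, the deflated map of~\cite{lee-deflated} is
\[
T_d(Q):=F(Q)+\frac{\gamma}{1-\gamma}\,d^\top(F(Q)-Q)\,\one .
\]
Deflated Q-VI is $Q_{k+1}=T_d(Q_k)$. Its \emph{damped} version with step size $\alpha\in(0,1]$ is $Q_{k+1}=(1-\alpha)Q_k+\alpha T_d(Q_k)$. Proofs of the numbered statements are in the appendix.

\section{Switching system model of linear schemes}

For any $Q,Q'$, the number $\max_aQ(s,a)-\max_aQ'(s,a)$ lies between the smallest and largest entries of $(Q-Q')(s,\cdot)$. Hence, as in~\cite{lee-beyond,lee-deflated}, there is a stochastic policy $\mu$ with
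\begin{equation}\label{eq:lin}
F(Q)-F(Q')=A_\mu(Q-Q').
\end{equation}
This identity attaches a switching system to every iteration of the following kind.

\begin{definition}[Linear scheme and switching rate]\label{def:scheme}
A linear scheme is a recursion
\[
Q_k=c_kQ_0+\sum_{j=0}^{k-1}c_{k,j}F(Q_j)+\xi_k\one,
\qquad c_k+\sum_{j=0}^{k-1}c_{k,j}=1 .
\]
The real coefficients $c_k,c_{k,j}$ may depend on the MDP but not on the trajectory. The scalars $\xi_k$ are arbitrary. The switching model of the scheme is
\[
u_k=c_ku_0+\sum_{j=0}^{k-1}c_{k,j}A_{\mu_j}u_j .
\]
Its gain $G_k$ is the supremum of $\spn{u_k}$ over all $\spn{u_0}\le1$ and all stochastic policies $\mu_0,\dots,\mu_{k-1}$. Its switching rate is $\limsup_kG_k^{1/k}$.
\end{definition}

By~\eqref{eq:lin}, the error $Q_k-Q^\star$ follows the switching model up to multiples of $\one$, and so does the difference of two runs. The class contains damping, over-relaxation, momentum, Chebyshev steps, anchoring, iterate averaging and scheduled restarts, with or without deflation.

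The projected JSR $\bar\rho$ is the JSR of $\{A_\pi:\pi\in\Theta\}$ acting on vectors modulo $\one$. The span is a norm on that quotient, and convexification does not change a JSR. Thus $\bar\rho$ is the switching rate of deflated Q-VI. For a time-invariant scheme with several stored tables, the projected JSR is defined in the same way, with each table taken modulo $\one$. It is at least the switching rate.

\section{Averaged deflated Q-VI}

\begin{algorithm}[H]
\caption{Averaged deflated Q-VI}\label{alg}
\begin{algorithmic}[1]
\State Choose an integer $N\ge32\kappa$, for instance $N=64\tau$, and set $\lambda=1/N$.
\State Choose $Q_0$ and set $W_0=Q_0$.
\For{$k=0,1,2,\ldots$}
\State $Q_{k+1}=(1-\lambda)T_d(Q_k)+\lambda W_k$.
\State $W_{k+1}=(1-\lambda)W_k+\lambda Q_k$.
\EndFor
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg} is a linear scheme, and $(Q^\star,Q^\star)$ is a fixed point. Up to a multiple of $\one$ in each component, its modes are
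\[
D_\mu:=\begin{bmatrix}(1-\lambda)A_\mu&\lambda I\\ \lambda I&(1-\lambda)I\end{bmatrix}.
\]
In probabilistic terms, damping makes the controlled chain take frequent short pauses. The matrices $D_\mu$ make it take rare long ones: a pause starts with probability $1/N$ and lasts about $N$ steps.

The next result shows that the switching model loses nothing when rewards vary with time.

\begin{proposition}[Exactness for changing rewards]\label{prop:exact}
For deflated, damped and averaged deflated Q-VI, $G_k$ equals the supremum of $\spn{Q_k-Q_k'}/\spn{Q_0-Q_0'}$ over all pairs of runs driven by a common reward sequence $R_0,R_1,\ldots$
\end{proposition}

\section{Dimension-free JSR gap}

Fix a probability vector $\nu_0$ on $\calS$ and put $\tP:=\gamma P+(1-\gamma)\one\nu_0^\top$. This is a transition kernel, and $\tP\Pi^\mu u-A_\mu u$ is a multiple of $\one$ for every $u$. For a cost $c\in[0,1]^{\calS}$, define the minimal expected total costs
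\[
J_0^c:=0,\qquad J^c_{j+1}(s):=c(s)+\min_a(\tP J_j^c)(s,a).
\]
They are nonnegative and nondecreasing in $j$. The following lemma passes from stationary policies to arbitrary ones. It says that a controller cannot be able to avoid both $c$ and $\one-c$, even with different policies and initial states for the two tasks.

\begin{lemma}[Complementary costs]\label{lem:core}
For every integer $N\ge32\kappa$ and every $c\in[0,1]^{\calS}$,
\[
\min_sJ_N^c(s)+\min_sJ_N^{\one-c}(s)\ge\frac18 .
\]
\end{lemma}

In Algorithm~\ref{alg}, the slow table supplies a nearly constant cost over $N$ steps, with weight $1/N$. The span therefore shrinks by a fraction of order $1/N$ every $O(N)$ steps.

\begin{theorem}[Contraction under arbitrary switching]\label{thm:main}
Let $N\ge32\kappa$ be an integer, $\lambda=1/N$, and
\[
\rho_N:=1-\frac1{610N^2}.
\]
For every $k\ge0$, all stochastic policies $\mu_0,\dots,\mu_{k-1}$ and every pair $x=(u,v)$,
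\[
\spn{D_{\mu_{k-1}}\cdots D_{\mu_0}x}\le2\rho_N^k\,\spn x .
\]
In particular, the projected JSR of averaged deflated Q-VI is at most $\rho_N$.
\end{theorem}

With $N=64\tau$, neither the rate nor the prefactor depends on $\gamma$, $|\calS|$ or $|\calA|$.

\begin{corollary}[One-step contraction and full error]\label{cor:contraction}
In the setting of Theorem~\ref{thm:main}, there is a seminorm on pairs, independent of the rewards, with $\spn x\le\|x\|_*\le2\spn x$, in which the map~\eqref{eq:avg} is $\rho_N$-Lipschitz. Moreover, Algorithm~\ref{alg} satisfies
\[
\|Q_k-Q^\star\|_\infty\le\frac{17N}{1-\gamma}\,\rho_N^k\,\|Q_0-Q^\star\|_\infty .
\]
\end{corollary}

The maximum over actions enters only through~\eqref{eq:lin}. The corollary therefore remains valid if it is replaced, state by state, by any monotone function that commutes with adding constants. Examples are the minimum, log-sum-exp, and the value of a matrix game over joint actions.

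Lemma~\ref{lem:core} also gives a much smaller gap for damping.

\begin{proposition}[Gap for damping]\label{prop:damp}
For every integer $N\ge32\kappa$, damped deflated Q-VI with $\alpha=1/2$ has switching rate at most $1-2^{-N-3}/N$.
\end{proposition}

\section{Sharpness of the gap}

We construct an MDP in which a time-varying policy can preserve one bit, while a stationary policy cannot. From time to time the bit is hidden in a random string, at a location that depends on a clock, and the clock is erased. A time-varying policy knows the time and can find the bit again.

\begin{definition}[The MDP $\calM_w$]\label{def:mdp}
For an integer $w\ge1$, set
\[
\eta:=\frac1{1000w},\qquad D:=2w^2,\qquad m:=20000w^2+1,\qquad n:=mw .
\]
A \emph{stamp} is an element $t\in\Z_n$, and its \emph{window} is $i(t):=\lfloor t/w\rfloor\in\Z_m$. The states are the \emph{register states} $(t,b)\in\Z_n\times\{-1,0,1\}$ and the \emph{gates} $y\in\{-1,1\}^{\Z_m}$. An action is a pair $(t',\sigma)\in\Z_n\times\{-1,1\}$. A move has two stages.
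\begin{enumerate}[(a)]
\item A new register value $b'$ is formed. At a gate, $b'=\sigma$. At $(t,b)$, the move is \emph{legal} if $t'-t\in\{1,\dots,D\}$ modulo $n$, and then $b'=\sigma b$. After an illegal move, $b'$ is $\sigma b$ or $0$ with equal probabilities.
\item With probability $1-\eta$, the next state is $(t',b')$. Otherwise a \emph{trigger} occurs, and the next state is the gate $y$ with probability $2^{-m}(1+b'y_{i(t')})(1+b'y_{i(t')+1})$.
\end{enumerate}
The rewards are arbitrary.
\end{definition}

\begin{lemma}[Stationary policies mix]\label{lem:mix}
In $\calM_w$, every stochastic stationary policy satisfies $\delta(P_\mu^{10^4w})\le1/2$. In particular, $\tau\le10^4w$.
\end{lemma}

\begin{theorem}[Lower bounds on switching rates]\label{thm:lower}
The following hold in $\calM_w$ for every $\gamma\in(0,1)$.
\begin{enumerate}[(i)]
\item Every linear scheme satisfies $G_k\ge(\gamma e^{-1/w^2})^k$ for all $k\ge0$.
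\item Deflated Q-VI has $\bar\rho=\gamma$.
\item For every $\alpha\in(0,1]$, damped deflated Q-VI has switching rate at least $\gamma(1-4e^{-w/4})$.
\end{enumerate}
\end{theorem}

The proofs use only moments of $y$ of order at most four. The set of gates can thus be replaced by a four-wise independent sample space~\cite{alon}, which makes the size of $\calM_w$ polynomial in $w$. Combining the upper and lower bounds gives the optimal gap for every discount factor.

\begin{corollary}[Optimal gap]\label{cor:optimal}
Let $\rho_{\rm opt}(\gamma,t)$ be the supremum, over MDPs with discount factor $\gamma$ and mixing time at most $t$, of the infimum of the switching rates of all linear schemes. For integers $t\ge10^4$,
\[
1-\rho_{\rm opt}(\gamma,t)=\Theta\bigl(\max\{1-\gamma,\ t^{-2}\}\bigr)
\]
with absolute constants. This order is achieved by deflated Q-VI when $1-\gamma\ge t^{-2}$, and by Algorithm~\ref{alg} with $N=64t$ otherwise.
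\end{corollary}

\section{Deciding the strict inequality}

Mixing does not imply $\bar\rho<\gamma$, but one might hope to test the inequality on a given MDP. The last theorem shows that no polynomial-time test exists unless $\mathrm P=\mathrm{PSPACE}$.

\begin{theorem}[Complexity of the strict inequality]\label{thm:pspace}
Fix $\gamma\in(0,1)$. Deciding whether an MDP with rational transition probabilities satisfies $\bar\rho<\gamma$ is PSPACE-complete. There is an absolute constant $C$ such that the problem remains PSPACE-hard for MDPs with $|\calA|\le C$ and $\tau\le C$.
\end{theorem}

\section{Conclusion}

This paper related the mixing of stationary policies to contraction under arbitrary switching. For deflated Q-VI the first does not imply the second, and the second is PSPACE-complete to recognize even when the first is given. Damping closes the difference at an exponential cost. One averaged table closes it at a quadratic cost, and no linear scheme does better. The lower bound concerns scalar coefficients fixed in advance. Schemes with state-dependent or trajectory-dependent coefficients remain open, and we have not optimized the numerical constants.

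\appendix

\section{Proof of the bounds on the condition number}

\restate{Lemma~\ref{lem:kappa}} One has $\kappa\le\min\{2\tau,1/(1-\gamma)\}$ and $\kappa\le t_{\rm hit}$.

\begin{proof}
Let $r:=v-\gamma P_\pi v$, so that $v=\sum_{j\ge0}\gamma^jP_\pi^jr$. The first claim follows from $\delta(P_\pi^j)\le2^{-\lfloor j/\tau\rfloor}$. For the second, let $\zeta$ be the hitting time of the distinguished state $s^\circ$, and put $g:=(1-\gamma)v(s^\circ)\in[\min r,\max r]$. By the strong Markov property,
\[
v(s)-v(s^\circ)=\E_s\sum_{j<\zeta}\gamma^j(r(s_j)-g)
\in\bigl[t_{\rm hit}(\min r-g),\ t_{\rm hit}(\max r-g)\bigr].
\]
This interval has length $t_{\rm hit}\spn r$.
\end{proof}

\section{Proof of exactness for changing rewards}

\restate{Proposition~\ref{prop:exact}} For the three schemes, $G_k$ is the worst-case ratio $\spn{Q_k-Q_k'}/\spn{Q_0-Q_0'}$ over common reward sequences.

\begin{proof}
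Rewards cancel in~\eqref{eq:lin}, so the ratio is at most $G_k$. Conversely, $u_k$ is affine in each $\mu_j(\cdot\mid s)$, so $G_k$ is attained by deterministic policies $\pi_0,\dots,\pi_{k-1}$ and some $u_0$, which we rescale to span $1/2$. In each scheme $R_j$ enters $Q_{j+1}$ with a nonzero coefficient. Hence $Q_0$ and the rewards can be chosen so that, for $j<k$, $Q_j$ is the indicator of $\{(s,\pi_j(s)):s\in\calS\}$ plus a multiple of $\one$. Let $Q_0':=Q_0+u_0$. The coefficients of the three schemes are nonnegative, so $\spn{Q_j'-Q_j}\le1/2$ for all $j$. Thus $\pi_j$ is greedy in both runs, and $Q_k'-Q_k=u_k$ up to a multiple of $\one$.
\end{proof}

\section{Proof of the complementary cost lemma}

\restate{Lemma~\ref{lem:core}} If $N\ge32\kappa$, then $\min J_N^c+\min J_N^{\one-c}\ge1/8$.

\begin{proof}
Define
\[
f(s):=\max_{0\le j\le N}\Bigl(\frac jN-2J_j^c(s)\Bigr),
\qquad
g(s):=\max_{0\le j\le N}\Bigl(\frac jN-2J_j^{\one-c}(s)\Bigr).
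\]
Both take values in $[0,1]$. Suppose that $f(s)>0$. A maximizing index then satisfies $j\ge1$, so $c(s)\le J_j^c(s)<1/2$. If $a$ attains the minimum in the definition of $J_j^c(s)$, then
\[
(\tP f)(s,a)\ge\frac{j-1}N-2(\tP J^c_{j-1})(s,a)\ge\frac{j-1}N-2J_j^c(s)=f(s)-\frac1N .
\]
In the same way, $g(s)>0$ implies $c(s)>1/2$ and provides an action with $(\tP g)(s,a)\ge g(s)-1/N$.

The supports of $f$ and $g$ are therefore disjoint. Hence $f+g\le\one$, and a single $\pi\in\Theta$ can use the chosen actions on both supports. With $B:=\Pi^\pi\tP$ we obtain
\begin{equation}\label{eq:sub}
Bf\ge f-\one/N,\qquad Bg\ge g-\one/N,
\end{equation}
each inequality being trivial outside the corresponding support.

Let $h:=\lceil8\kappa\rceil$ and $H:=h^{-1}\sum_{i<h}B^i$. Iterating~\eqref{eq:sub} gives
\[
\max Hf\ge\max f-\frac{h-1}{2N}\ge\max f-\frac18 .
\]
Since $Bv-\gamma P_\pi v$ is always a multiple of $\one$, the definition of $\kappa$ gives
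\[
\spn{Hf}\le\kappa\spn{Hf-BHf}=\frac\kappa h\spn{f-B^hf}\le\frac{2\kappa}h\le\frac14 .
\]
Thus $\min Hf\ge\max f-3/8\ge5/8-2\min J_N^c$, where the last step takes $j=N$ in the definition of $f$. The same argument applies to $g$. Since $Hf+Hg\le\one$,
\[
1\ge\frac54-2\bigl(\min J_N^c+\min J_N^{\one-c}\bigr).\qedhere
\]
\end{proof}

\section{Proof of contraction under arbitrary switching}

\restate{Theorem~\ref{thm:main}} For $N\ge32\kappa$ and $\lambda=1/N$, one has $\spn{D_{\mu_{k-1}}\cdots D_{\mu_0}x}\le2\rho_N^k\spn x$.

\begin{proof}
Put $\beta:=1-\lambda$. Each $D_\mu$ maps pairs of constant vectors to pairs of constant vectors. Spans are therefore unchanged if we add constants to the two components of $x$, or replace $A_\mu$ by $\tP\Pi^\mu$. After scaling, it suffices to study
\[
u_{k+1}=\beta\tP\Pi^{\mu_k}u_k+\lambda v_k,\qquad
v_{k+1}=\beta v_k+\lambda u_k,
\qquad 0\le u_0,v_0\le\one .
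\]
All entries stay in $[0,1]$, so no $D_\mu$ increases the span of a pair. The pair $(\one-u_k,\one-v_k)$ satisfies the same recursion. We show that the span at time $3N+1$ is at most $1-\lambda/200$.

\emph{Step 1: the slow table stores a cost.} Let
\[
c:=\frac1N\sum_{j=0}^{N-1}\Pi^{\mu_j}u_j\in[0,1]^{\calS}.
\]
Using $u_j\ge\beta\tP\Pi^{\mu_{j-1}}u_{j-1}$ and $\lambda=1/N$, we get for $k\ge N+1$
\begin{equation}\label{eq:store}
v_k\ge\lambda\sum_{j=1}^N\beta^{k-1-j}u_j\ge\beta^k\tP c .
\end{equation}

\emph{Step 2: the fast table accumulates it.} We claim that $u_k\ge\lambda\beta^k\tP J^c_{k-N-1}$ for $k\ge N+1$. This is trivial for $k=N+1$. If it holds for $k$, then~\eqref{eq:store} gives
\[
u_{k+1}\ge\lambda\beta^{k+1}\tP\bigl(\Pi^{\mu_k}\tP J^c_{k-N-1}+c\bigr)
\ge\lambda\beta^{k+1}\tP J^c_{k-N},
\]
because an average over actions is at least the minimum. With $\theta:=\min J_N^c$, it follows that $u_k\ge\lambda\beta^k\theta\one$ for all $k\ge2N+1$.

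\emph{Step 3: the slow table inherits the bound.} By Step 2,
\[
v_{3N+1}\ge\lambda\sum_{k=2N+1}^{3N}\beta^{3N-k}u_k\ge\lambda\beta^{3N}\theta\one .
\]
Since $N\ge32$, we have $\beta^{3N+1}\ge e^{-(3N+1)/(N-1)}>1/25$. Hence all entries of $u_{3N+1}$ and $v_{3N+1}$ are at least $\lambda\theta/25$.

For the complementary pair, the cost in Step 1 is $\one-c$. The same entries are therefore at most $1-\lambda\theta'/25$, where $\theta':=\min J_N^{\one-c}$. Lemma~\ref{lem:core} gives $\theta+\theta'\ge1/8$, so the span is at most $1-\lambda/200$.

Splitting a product of length $k$ into blocks of length $3N+1$ bounds its gain by
\[
\Bigl(1-\frac1{200N}\Bigr)^{\lfloor k/(3N+1)\rfloor}
\le2\Bigl(1-\frac1{200N(3N+1)}\Bigr)^k\le2\rho_N^k .\qedhere
\]
\end{proof}

\section{Proof of the one-step contraction and full error bound}

\restate{Corollary~\ref{cor:contraction}} The map~\eqref{eq:avg} is $\rho_N$-Lipschitz in a seminorm within a factor two of the span, and $\|Q_k-Q^\star\|_\infty\le17N(1-\gamma)^{-1}\rho_N^k\|Q_0-Q^\star\|_\infty$.

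\begin{proof}
Let $\|x\|_*$ be the supremum of $\rho_N^{-k}\spn{D_{\mu_{k-1}}\cdots D_{\mu_0}x}$ over all $k\ge0$ and all policy sequences. Theorem~\ref{thm:main} gives $\spn x\le\|x\|_*\le2\spn x$, and the definition gives $\|D_\mu x\|_*\le\rho_N\|x\|_*$. The Lipschitz bound follows from~\eqref{eq:lin}.

Now put $e_k:=Q_k-Q^\star$, $a_k:=d^\top e_k$ and $b_k:=d^\top(W_k-Q^\star)$. Theorem~\ref{thm:main} gives $\spn{e_k}\le2\rho_N^k\spn{e_0}$. By~\eqref{eq:lin} and $A_\mu\one=\gamma\one$,
\[
d^\top(T_d(Q_k)-Q^\star)=\frac{d^\top A_{\mu_k}(e_k-a_k\one)}{1-\gamma},
\]
and $\|e_k-a_k\one\|_\infty\le\spn{e_k}$. Hence
\[
|a_{k+1}|\le\lambda|b_k|+\frac{\spn{e_k}}{1-\gamma},
\qquad
|b_{k+1}|\le(1-\lambda)|b_k|+\lambda|a_k| .
\]
The quantity $z_k:=\max\{2|a_k|,|b_k|\}$ thus satisfies $z_{k+1}\le(1-\lambda/2)z_k+4\rho_N^k\spn{e_0}/(1-\gamma)$. Since $\rho_N-(1-\lambda/2)\ge\lambda/4$, induction yields
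\[
z_k\le\rho_N^k\Bigl(z_0+\frac{16N}{1-\gamma}\spn{e_0}\Bigr).
\]
Finally, $\|e_k\|_\infty\le z_k/2+\spn{e_k}$, while $z_0$ and $\spn{e_0}$ are at most $2\|e_0\|_\infty$. This gives the prefactor $5+16N/(1-\gamma)\le17N/(1-\gamma)$.
\end{proof}

\section{Proof of the gap for damping}

\restate{Proposition~\ref{prop:damp}} For $N\ge32\kappa$ and $\alpha=1/2$, the switching rate is at most $1-2^{-N-3}/N$.

\begin{proof}
As before, consider $u_{k+1}=\frac12u_k+\frac12\tP\Pi^{\mu_k}u_k$ with $0\le u_0\le\one$, and let $c:=\Pi^{\mu_0}u_0$. Then $u_1\ge\frac12\tP J_1^c$. If $u_k\ge2^{-k}\tP J_k^c$ for some $k\ge1$, then $J_k^c\ge c$ gives
\[
u_{k+1}\ge2^{-k-1}\tP\bigl(c+\Pi^{\mu_k}\tP J_k^c\bigr)\ge2^{-k-1}\tP J^c_{k+1}.
\]
Apply this to $u_k$ and to $\one-u_k$. Lemma~\ref{lem:core} gives $\spn{u_N}\le1-2^{-N-3}$. The gains are submultiplicative, so taking an $N$th root proves the claim.
\end{proof}

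\section{Proof that stationary policies mix}

\restate{Lemma~\ref{lem:mix}} In $\calM_w$, $\delta(P_\mu^{10^4w})\le1/2$ for every stationary $\mu$.

\begin{proof}
Put $T:=5000w$, so that $(1-\eta)^T\le e^{-5}<0.007$ and $2TD<n$. Let $\nu$ be the uniform law on gates. The triggers can be sampled in advance as independent Bernoulli variables. Every gate drawn at a trigger has conditional law at most $4\nu$.

\emph{Step 1: runs without triggers.} Start from $\nu$, follow $\mu$, and suppress all triggers. Let $q_i(r)$ be the probability that the $r$th move produces a nonzero register and a stamp in window $i$. Cut the first $2T$ moves into segments numbered $0,1,\ldots$, beginning a new segment at each illegal move. Within a segment the stamps are distinct, because they advance by less than $n$ in total. So at most $w$ of them lie in window $i$. A zero register stays zero, and hence segment $h$ occurs with a nonzero register with probability at most $2^{-h}$. Therefore
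\begin{equation}\label{eq:visits}
\sum_{r=1}^{2T}q_i(r)\le2w .
\end{equation}

\emph{Step 2: the window at a late trigger.} Start the actual chain from any state. Let $\zeta$ be the first move after move $T$ at which a trigger occurs, and condition on $\zeta=j\le2T$. Let $(t,b)$ be the stamp and register produced by move $j$. Define the conditional quantities
\[
p_i:=\Pr(b\ne0,\ i(t)=i),\qquad \beta_i:=\E\bigl[b\,1_{\{i(t)=i\}}\bigr].
\]
The conditioning does not affect the first $T$ trigger variables. With probability $(1-\eta)^T$ none of them fires. For each $l\le T$, the last one to fire is the $l$th with probability at most $\eta$. In that case the state after move $l$ has law at most $4\nu$, and the chain then runs without triggers until move $j$. Since $\mu$ is stationary, \eqref{eq:visits} gives
\[
p_i\le(1-\eta)^T+4\eta\sum_{l=1}^Tq_i(j-l)\le0.007+8\eta w=0.015 .
\]

\emph{Step 3: the gate is close to uniform.} The gate drawn at move $j$ has density
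\[
1+\sum_i\beta_iy_i+\sum_i\beta_iy_{i+1}+\sum_ip_iy_iy_{i+1}
\]
with respect to $\nu$. Each of the three sums is an expansion in an orthonormal system. Since $|\beta_i|\le p_i$ and $\sum_ip_i\le1$, each has $L^2(\nu)$ norm at most $\sqrt{0.015}$. The gate is thus within total variation distance $\frac32\sqrt{0.015}$ of $\nu$.

For two initial states, the conditional laws after move $j$ are therefore within distance $3\sqrt{0.015}<0.37$. Later moves do not increase this distance. The law of $\zeta$ does not depend on the initial state, so
\[
\delta(P_\mu^{2T})\le0.37+\Pr(\zeta>2T)<\tfrac12 .\qedhere
\]
\end{proof}

\section{Proof of the lower bounds on switching rates}

\restate{Theorem~\ref{thm:lower}} In $\calM_w$: (i) every linear scheme has $G_k\ge(\gamma e^{-1/w^2})^k$; (ii) $\bar\rho=\gamma$; (iii) damping has switching rate at least $\gamma(1-4e^{-w/4})$.

\begin{proof}
Let $u_0(s,a):=\E[b'\mid s,a]$ be the mean of the new register. Fix a gate, and let $x^\pm$ be the state-action pairs formed by this gate and the actions $(0,\pm1)$. Then $u_0(x^\pm)=\pm1$ and $\spn{u_0}=2$. For a function $h$ on stamps, define
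\[
U[h](s,(t,\sigma)):=h(t)\,u_0(s,(t,\sigma)),
\]
so that $u_0=U[1]$.

\emph{Step 1: one mode.} For stamps $t,t'$, let $\chi(t,t')$ be $1$ if $i(t')\in\{i(t),i(t)+1\}$ and $0$ otherwise. Let $\ell(t,t')$ be $1$ if the move from $t$ to $t'$ is legal and $1/2$ otherwise. Consider a policy $\mu$ that always selects the stamp $t'$. For some $\epsilon\in\{-1,1\}$, let it select the sign $\epsilon y_{i(t')}$ at a gate $y$, and a random sign with mean $\epsilon\theta(t)\in[-1,1]$ at $(t,b)$.

The function $\Pi^\mu U[h]$ equals $h(t')\epsilon y_{i(t')}$ at $y$ and $h(t')\epsilon\theta(t)\ell(t,t')b$ at $(t,b)$. In a gate drawn from stamp $t$ and register $b$, the mean of $y_{i(t')}$ is $\chi(t,t')b$. Hence
\begin{equation}\label{eq:mode}
A_\mu U[h]=h(t')\,U[g],\qquad
g(t):=\gamma\epsilon\bigl[\eta\chi(t,t')+(1-\eta)\ell(t,t')\theta(t)\bigr].
\end{equation}
Call the pair $(t,t')$ \emph{short} if it is legal and $\chi=1$, \emph{medium} if it is legal and $\chi=0$, and \emph{long} if it is illegal. By the choice of $\theta(t)$, the bracket in~\eqref{eq:mode} can be made equal to $1$ for a short pair, to either of $\pm(1-\eta)$ for a medium pair, and to either of $\pm1/4$ for a long pair. The last case requires only $|\theta(t)|\le2(1/4+\eta)/(1-\eta)<1$.

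\emph{Step 2: expansion of a linear scheme.} Fix $k$ and write $B_p:=A_{\mu_{k-p}}$ for $1\le p\le k$. Unrolling the switching model gives
\[
u_k=\sum_{I=\{p_1<\dots<p_r\}\subseteq\{1,\dots,k\}}\omega_I\,B_{p_1}\cdots B_{p_r}u_0 ,
\]
where the real weights $\omega_I$ depend only on the coefficients of the scheme. Replacing every $B_p$ by the identity shows that $\sum_I\omega_I=1$.

Choose values $X_p\in\{\pm\gamma\}$, $Y_q\in\{\pm(1-\eta)\}$ and $Z_q\in\{\pm1/4\}$. Let $\mu_{k-p}$ select the stamp $p\bmod n$. By Step 1, we can arrange that $B_pU[h]=h(p)U[g_p]$, where arguments of functions on stamps are read modulo $n$ and
\[
g_p(t)=X_p\cdot
\begin{cases}
1&\text{if }(t,p)\text{ is short},\\
Y_{\lfloor p/w\rfloor}&\text{if }(t,p)\text{ is medium},\\
Z_{\lfloor p/D\rfloor}&\text{if }(t,p)\text{ is long}.
\end{cases}
\]
With $p_0:=0$, it follows that
\[
u_k(x^\pm)=\pm\Psi(X,Y,Z),\qquad
\Psi(X,Y,Z):=\sum_I\omega_I\prod_{l=1}^rg_{p_l}(p_{l-1}).
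\]
In particular, $G_k\ge|\Psi(X,Y,Z)|$.

\emph{Step 3: choice of signs.} Regard $\Psi$ as a polynomial. If $(p_{l-1},p_l)$ is medium, then $\lfloor p_l/w\rfloor>\lfloor p_{l-1}/w\rfloor$. If it is long, then $p_l-p_{l-1}>D$, so $\lfloor p_l/D\rfloor>\lfloor p_{l-1}/D\rfloor$. Thus no variable occurs twice in a monomial, and $Y_0,Z_0$ do not occur. So $\Psi$ is affine in each variable, and it involves at most $k$ variables $X_p$, at most $k/w$ variables $Y_q$, and at most $k/D$ variables $Z_q$. It equals $1$ when all variables equal $1$.

For real $a,b$ and $0\le r\le1$,
\[
\max\{|a+rb|,|a-rb|\}=|a|+r|b|\ge r|a+b| .
\]
Change the variables one at a time, from $1$ to the better of their two admissible values. This yields
\[
G_k\ge\gamma^k(1-\eta)^{k/w}4^{-k/D}\ge\gamma^ke^{-(0.002+\ln2)k/w^2},
\]
which proves (i).

For deflated Q-VI the only set with nonzero weight is $I=\{1,\dots,k\}$, and all its consecutive pairs are short. Hence $G_k\ge\gamma^k$. Since $\bar\rho\le\gamma$, this proves (ii).

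\emph{Step 4: damping.} We may assume that $4e^{-w/4}<1$. Write
\[
(1-\alpha)I+\alpha A_\mu=\gamma_\alpha\bigl[(1-q)I+qP\Pi^\mu\bigr],
\qquad\gamma_\alpha:=1-\alpha+\alpha\gamma\ge\gamma,\quad q:=\alpha\gamma/\gamma_\alpha .
\]
A product of the bracketed matrices, read from left to right, describes a chain on state-action pairs that makes a move at each factor independently with probability $q$. Group the factors into blocks $r=1,2,\ldots$ of length $L:=\lceil w/(4q)\rceil$. Throughout block $r$, use the following policy, with windows read modulo $m$.
\begin{itemize}
\item At a gate $y$, select the first stamp of window $r$ and the sign $y_r$.
\item At $(t,b)$, select the sign $+1$. Select the stamp $t+1$ if $t$ and $t+1$ both lie in window $r$, and the first stamp of window $r$ otherwise.
\end{itemize}
Call a block \emph{good} if it contains between $1$ and $w$ moves. The number $S$ of moves in a block is binomial, with mean between $w/4$ and $w/4+1$. Thus $\Pr(S=0)\le e^{-w/4}$ and
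\[
\Pr(S>w)\le2^{-w}\,\E\,2^S\le2^{-w}e^{w/4+1}\le3e^{-w/4}.
\]
Blocks are therefore good independently, each with probability at least $1-4e^{-w/4}$.

Start from $x^\pm$ and condition on the times of all moves and triggers. The stamps are then deterministic, and each move multiplies the conditional mean of the register by $1$, $1/2$ or $0$. Suppose that all blocks are good. Each move in block $r$ then follows a stamp in window $r-1$ or $r$, so every gate is read at a coordinate that holds the register. The first move of the block selects the first stamp of window $r$, and at most $w-1$ moves follow. Hence every move from a register state is legal. All factors are then equal to $1$.

After $M$ blocks, the mean register is thus at least $(1-4e^{-w/4})^M$ from $x^+$, and it is the negative of this mean from $x^-$. Therefore $G_{ML}\ge\gamma_\alpha^{ML}(1-4e^{-w/4})^M$, which proves (iii).
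\end{proof}

\section{Proof of the optimal gap corollary}

\restate{Corollary~\ref{cor:optimal}} For $t\ge10^4$, $1-\rho_{\rm opt}(\gamma,t)=\Theta(\max\{1-\gamma,t^{-2}\})$.

\begin{proof}
Deflated Q-VI has switching rate at most $\gamma$. By Lemma~\ref{lem:kappa} and Theorem~\ref{thm:main}, Algorithm~\ref{alg} with $N=64t$ has switching rate at most $\rho_{64t}$. Conversely, let $w:=\lfloor t/10^4\rfloor$. Lemma~\ref{lem:mix} and Theorem~\ref{thm:lower}(i) give
\[
1-\rho_{\rm opt}(\gamma,t)\le1-\gamma e^{-1/w^2}\le1-\gamma+w^{-2}.\qedhere
\]
\end{proof}

\section{Proof of the complexity of the strict inequality}

\restate{Theorem~\ref{thm:pspace}} Deciding $\bar\rho<\gamma$ is PSPACE-complete, and it is PSPACE-hard even for bounded $|\calA|$ and $\tau$.

\begin{proof}
\emph{Step 1: avoiding sequences.} Following~\cite{blondel}, call $(H_k,L_k)_{k\ge0}$ an \emph{avoiding sequence} if $H_k,L_k\subseteq\calS$ are nonempty and disjoint, each state of $H_k$ has an action supported in $H_{k+1}$, and each state of $L_k$ has an action supported in $L_{k+1}$. We check that $\bar\rho=\gamma$ if and only if such a sequence exists.

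The maps $P$ and $\Pi^\pi$ do not increase spans. Regrouping the factors of a product of matrices $\gamma P\Pi^\pi$ therefore gives
\[
\bar\rho=\gamma\lim_{k\to\infty}\ \max_{\pi_0,\dots,\pi_{k-1}\in\Theta}\delta(P_{\pi_0}\cdots P_{\pi_{k-1}})^{1/k}.
\]
An avoiding sequence provides policies for which every such product has two rows with disjoint supports. Then $\bar\rho=\gamma$. Conversely, if $\bar\rho=\gamma$, some product of length $3^{|\calS|}$ has two rows with disjoint supports. The same two rows have disjoint supports in all its initial subproducts. Some pair of supports repeats, and looping between the repetitions gives an avoiding sequence.

A sequence of $3^{|\calS|}$ valid transitions between pairs of sets can be guessed and checked in polynomial space. By Savitch's theorem and closure under complement, the problem is in PSPACE.

\emph{Step 2: the reduction.} An instance of periodic 3-SAT is a 3-CNF formula $\varphi(x,x')$ in two copies of the Boolean variables $x_1,\dots,x_r$. It asks whether there are assignments $x(0),x(1),\ldots$ such that $\varphi(x(k),x(k+1))$ holds for all $k$. This problem is PSPACE-complete~\cite{orlin}; see also~\cite[Chapter~19]{papadimitriou}.

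The \emph{hub} is $\calM_1$ with the states $(t,0)$ deleted and with only the action $(t+1,+1)$ allowed at $(t,\pm1)$. This move is legal, so the hub is closed. Its size is an absolute constant, and its windows coincide with its stamps. Add the following states, all with deterministic transitions.
\begin{itemize}
\item For each literal $x_i$ or $\neg x_i$, a \emph{literal state}, which may move to any register state of the hub, and a \emph{delay state}, which moves to that literal state.
\item For each variable, two \emph{selectors} $v_i^+$ and $v_i^-$, each of which may move to $x_i$ or to $\neg x_i$.
\item For each clause, a \emph{clause state}, which chooses one of its literals. It moves to the literal state if that literal is unprimed, and to the delay state if it is primed.
\end{itemize}
Finally, let a register state $(t,b)$ make its hub move with probability $1/2$. Otherwise it moves to a uniformly random state among the selectors $v_i^+$ and the clause states if $b=1$, and among the selectors $v_i^-$ if $b=-1$. The construction takes polynomial time. After duplicating actions, all states have the same bounded number of actions.

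\emph{Step 3: correctness.} Suppose that $x(0),x(1),\ldots$ is a solution. Read stamps and gate coordinates modulo $m$. Let $H_k$ consist of $(k,1)$, the gates with $y_k=1$, all $v_i^+$, all clause states, the literals true under $x(k)$, and the delay states of the literals true under $x(k+1)$. Let $L_k$ consist of $(k,-1)$, the gates with $y_k=-1$, all $v_i^-$, and the literals false under $x(k)$. These sets are disjoint.

A gate in $H_k$ uses the action $(k+1,1)$, a literal state moves to $(k+1,1)$, and a selector moves to a literal true under $x(k+1)$. The states of $L_k$ act symmetrically. The moves of register and delay states stay in the required sets by construction. A clause state has a successor in $H_{k+1}$ because $\varphi(x(k+1),x(k+2))$ holds. So this is an avoiding sequence.

Conversely, take any avoiding sequence. Whatever the actions, every state reaches a register state with positive probability within three steps, and $(t,b)$ is followed by $(t+1,b)$ with positive probability. Hence there are signs $b,b'$ such that, for all $k\ge3$, $H_k$ contains a register state with value $b$ and $L_k$ contains one with value $b'$. If $b=b'$, the constant gate $b\one$ lies in both $H_4$ and $L_4$, which is impossible. We may thus assume that $b=1$ and $b'=-1$.

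For $k\ge4$, the set $H_k$ contains all $v_i^+$ and all clause states, and $L_k$ contains all $v_i^-$. For $k\ge5$, each of the disjoint sets $H_k,L_k$ then contains exactly one of $x_i,\neg x_i$. Let $x(k)$ make the literals in $H_k$ true. Each clause state lies in $H_{k-1}$, so the clause has an unprimed literal in $H_k$ or a primed literal in $H_{k+1}$. Thus $\varphi(x(k),x(k+1))$ holds for all $k\ge5$, and shifting time gives a solution.

Consequently, $\bar\rho<\gamma$ if and only if the instance has no solution.

\emph{Step 4: the mixing time.} Fix a stationary policy $\mu$, and let $K$ be the kernel it induces on the unmodified hub. Lemma~\ref{lem:mix} gives $\delta(K^{t_1})\le1/2$ for $t_1=10^4$. On hub states, $P_\mu\ge K/2$. Every state outside the hub enters it within three steps, so the chain is in the hub at time three with probability at least $1/8$. Each row of $P_\mu^{t_1+3}$ therefore dominates $2^{-t_1-3}p^\top K^{t_1}$ for some probability vector $p$ on the hub. Any two such measures have common mass at least $2^{-t_1-4}$. Hence
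\[
\delta(P_\mu^{t_1+3})\le1-2^{-t_1-4},
\]
and $\tau$ is bounded by an absolute constant.
\end{proof}

\end{document}
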